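# On the Average Teaching Dimension of Octagons

Claude

*Autonomous unpublished manuscript*

Octagons are conjunctions of unit two-variable-per-inequality constraints and a standard target of inductive synthesis. Jha, Seshia and Zhu expressed the cost of teaching an octagon through its *minimal octagon-covering set*, a smallest set of vertices that touches every active constraint. They did not estimate the size of this set. For a box it has two elements, and for a fully symmetric octagon in dimension $d$ it has at most $2d$. In this paper, we ask how large it is for a *typical* octagon. We show that an octagon in $[-1,1]^d$ whose vector of tight bounds is uniformly random needs $(\sqrt e/4+o(1))\,d^2/\ln d$ vertices. On an integer grid that is sufficiently large in terms of $d$, the average teaching dimension of octagons is then $2d^2$ plus this quantity. If the teacher may exploit the learning algorithm without colluding with it, the optimal average on such a grid is $(\sqrt e/4+o(1))\,d^2/\ln d$, and the learner that returns the octagonal hull of the positive examples attains it. We also show that $d^2$ vertices always suffice for $d\ge2$, which is tight for even $d$.

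## 1 Problem Definition

In formal inductive synthesis, a learner has to recover a program or an invariant from examples. The number of examples that a helpful oracle must supply is studied through the teaching model of Goldman and Kearns [5]. Jha, Seshia and Zhu [8] considered this model for octagons [13]. They stated, without proof, that a smallest teaching set has size $|V_{moc}|+|F|$, where $F$ is the set of facets and $V_{moc}$ is a minimal octagon-covering set. They also proposed studying teachers that know the learning algorithm.

The term $|F|$ is at most $2d^2$ and is easy to understand. Much less is known about $|V_{moc}|$. The closest earlier work is by Werner and Yu [15], who call the same objects generating sets of alcoved polytopes of type $B_d$. They show that a generic octagon with all $2d^2$ facets needs at least $2d$ points, and that $2d$ points suffice for octagons invariant under all signed permutations. For difference constraints, $d+1$ points always suffice. They give a polytope of type $D_4$ showing that symmetry cannot always be dropped, and ask for bounds without it. These results leave room for anything from linear to quadratic growth.

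We ask how many examples are needed when the target octagon is drawn at random. Average teaching costs have been studied for threshold functions [1] and for cells of hyperplane arrangements [11], but to our knowledge not for octagons. We use two measures. The second is due to Kirkpatrick, Simon and Zilles [9].

**Definition 1.1** *Let $C$ be a finite concept class. A teacher assigns to each $P\in C$ a set $T(P)$ of labelled examples consistent with $P$. Its cost is the average of $|T(P)|$ over $C$.*

- *$ATD(C)$ is the least cost of a teacher for which $P$ is always the only concept consistent with $T(P)$.*
- *$ANCTD(C)$ is the least cost of a non-clashing teacher, that is, one for which there are no $P\ne P'$ with $T(P)$ consistent with $P'$ and $T(P')$ consistent with $P$.*

A teacher is non-clashing exactly when some learner returns $P$ on every sample that contains $T(P)$ and is consistent with $P$ [9]. Thus $ANCTD$ is the best average cost over all teacher–learner pairs that are collusion-free in this sense. In the next section, we determine both quantities asymptotically for octagons on large grids.

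## 2 Teaching Typical Octagons

Let $d\ge2$ and $n=2d$. A *literal* is an element $a\in\{\pm1,\dots,\pm d\}$, and its variable is $|a|$. We write $\bar a=-a$ and $x_{\bar a}=-x_a$. An *edge* is an unordered pair $ab$ of literals on distinct variables. The set $\mathcal E$ of edges has size $2d(d-1)$. Let $S_1,\dots,S_K$, with $K=2d^2$, list the forms $x_a$ and $x_a+x_b$ for $ab\in\mathcal E$.

**Definition 2.1** *A real octagon is a nonempty set $\{x\in\mathbb R^d: S_k(x)\le z_k\text{ for all }k\}$ with $z\in\mathbb R^K$. A lattice octagon is a nonempty intersection of a real octagon with $\mathbb Z^d$. The support vector $z(P)$ of an octagon of either kind consists of the numbers $u_a=\max_P x_a$ and $c_{ab}=\max_P(x_a+x_b)$.*

Every octagon is cut out by its support vector. For literals $a,b,v$ on distinct variables,
$$c_{ab}\le u_a+u_b,\qquad c_{ab}\le c_{av}+c_{\bar v b}.\tag{1}$$

**Definition 2.2** *A point of $P$ touches $S_k$ if it maximizes $S_k$ over $P$. A cover of $P$ is a subset of $P$ that touches all $K$ forms, and $\mathrm{moc}(P)$ is the least size of a cover.*

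Covers are exactly the sets whose octagonal hull is $P$. For a real octagon, a smallest cover can be chosen among the vertices. So $\mathrm{moc}(P)=|V_{moc}|$ when $P$ is written with its tight bounds.

Let $\Omega\subset\mathbb R^K$ be the set of support vectors of real octagons contained in $[-1,1]^d$. We show below that it is a full-dimensional convex polytope. A *random octagon* is one whose support vector is uniform in $\Omega$. Let $C_{d,N}$ be the class of lattice octagons contained in the grid $\{-N,\dots,N\}^d$. After scaling, a uniformly chosen member of $C_{d,N}$ converges to the random octagon as $N\to\infty$ (Section 2.5). Throughout,
$$\tau=\sqrt e/4=0.412\ldots$$
We now state the main results.

**Theorem 2.1** *For the random octagon $P$, the quantity $\mathrm{moc}(P)\ln d/d^2$ tends to $\tau$ as $d\to\infty$, both in probability and in expectation.*

**Theorem 2.2** *For every $\varepsilon>0$, all $d\ge d_0(\varepsilon)$ and all $N\ge N_0(d,\varepsilon)$, both*
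$$ATD(C_{d,N})-2d^2\qquad\text{and}\qquad ANCTD(C_{d,N})$$
*lie between $(\tau-\varepsilon)d^2/\ln d$ and $(\tau+\varepsilon)d^2/\ln d$. The upper bound on $ANCTD$ is achieved with positive examples only, by the learner that returns their octagonal hull.*

**Theorem 2.3** *For $d\ge2$, every real or lattice octagon has $\mathrm{moc}(P)\le d^2$. There are octagons of both kinds with $\mathrm{moc}(P)\ge4\lfloor d^2/4\rfloor$.*

So a typical octagon is within a logarithmic factor of the worst one, and far from the symmetric ones. The hull learner, which is the abstraction function of the octagon domain, is asymptotically optimal on average. Theorem 2.3 answers Question 3.3(1) of [15] for types $B_d$ and $C_d$, optimally for even $d$ and within one for odd $d$. In particular, the bound $2d$ fails without symmetry for every $d\ge3$.

The proof of Theorem 2.1 compares the $c_{ab}$ with independent uniform variables on $[1,2]$. An entropy estimate reduces the upper bound to a colouring problem for a random graph. The lower bound needs pointwise control of marginal densities, which we obtain from the convexity of $\Omega$. The two bounds meet because of the following calculation.

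**Lemma 2.4** *Let $f(t)=\max(0,-\ln t)$ and $\Phi(y)=\int_0^y\!\int_0^y f(s+t)\,ds\,dt$. Then $\Phi(y)\le\tau y$ on $[0,1]$, and $\Phi(\tau)=\tau^2$.*

*Proof.* We have $\int_0^1\!\int_0^1\ln(s+t)\,ds\,dt=\ln4-3/2$. For $0<y\le1/2$ this gives $\Phi(y)=y^2\ln(e\tau/y)\le\tau y$, with equality at $y=\tau$. For $1/2\le y\le1$ we have $\Phi'(y)=2\int_y^1f\le1-\ln2<\tau$. ∎

### 2.1 Stars and the Worst Case

Fix a support vector $z$. A *star* $(a,B)$ consists of a centre $a$ and a set $B$ of further literals, all on distinct variables, such that
$$c_{ab}+c_{ab'}-2u_a\le c_{bb'}\qquad\text{for all distinct }b,b'\in B.\tag{2}$$
It *serves* the form $x_a$ and the edges $ab$ with $b\in B$. Any single edge is a star centred at either endpoint. Let $\sigma(z)\le K$ be the least number of stars that serve all forms.

**Lemma 2.5** *Every real or lattice octagon satisfies $\mathrm{moc}(P)\le\sigma(z(P))$.*

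*Proof.* We use the standard fact that a coordinate projection of an octagon is an octagon of the same kind. It follows by Fourier–Motzkin elimination. Over $\mathbb Z$, the eliminated variable has integer upper and lower bounds, and a derived constraint $2x_a\le t$ is replaced by $x_a\le\lfloor t/2\rfloor$. Hence a partial assignment (integral in the lattice case) extends to a point of $P$ whenever it satisfies the constraints of $z(P)$ on its own variables.

Given a star, set $x_a=u_a$ and $x_b=c_{ab}-u_a$ for $b\in B$. We check these constraints.

- Take $p\in P$ with $p_a=u_a$. Then $p_b\le x_b$ for all $b\in B$. So every form built from $a$, $\bar a$ and the literals $\bar b$ is no larger at $x$ than at $p$.
- For $b\in B$, take $q\in P$ with $q_a+q_b=c_{ab}$. Then $q_a\le x_a$ and $x_b\le q_b$. So the forms $x_b$, $x_b+x_a$ and $x_b-x_a$ are no larger at $x$ than at $q$.
- For distinct $b,b'\in B$, we have $x_b-x_{b'}=c_{ab}-c_{ab'}\le c_{\bar b'b}$ by (1), and $x_b+x_{b'}\le c_{bb'}$ by (2).

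So $x$ extends to a point of $P$, and that point touches every form served by the star. ∎

*Proof of Theorem 2.3.* The upper bound is a weighted version of the edge-removal argument of Erdős, Goodman and Pósa [4]. Put $g_{ab}=u_a+u_b-c_{ab}\ge0$. Condition (2) then reads $g_{bb'}\le g_{ab}+g_{ab'}$.

Start with all literals, and repeat the following round while the remaining literals span an edge. Choose such an edge $ab$ with $g_{ab}$ least. Take the star $(a,\{b\})$, and for each other remaining literal $v$ take $(v,\{a,b\}\setminus\{\bar v\})$. The latter are stars by the choice of $ab$. Then delete $a$ and $b$. This serves every edge with at most $(n-1)+(n-3)+\dots+1=d^2$ stars.

In the first round, every literal except $b$ is a centre. Replace the star $(\bar a,\{b\})$ of that round by $(b,\{\bar a\})$. A second round takes place, because $\bar a\bar b$ is an edge. By ordering the endpoints of its chosen edge suitably, we make $\bar a$ a centre in that round. Now all forms are served.

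For the lower bound, split the variables into blocks of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Impose $|x_i|\le1$ for all $i$, and $|x_i|+|x_j|\le1$ for distinct $i,j$ in the same block. If $a$ and $b$ lie in different blocks, then $c_{ab}=2$. This value is attained only at the point with $x_a=x_b=1$ and all other coordinates zero. These $4\lfloor d^2/4\rfloor$ lattice points belong to every cover. ∎

### 2.2 The Random Octagon

A vector $z$ lies in $\Omega$ if and only if all $u_a\le1$ and there are points $x^1,\dots,x^K$ with $S_l(x^k)\le z_l$ and $S_k(x^k)=z_k$ for all $k,l$. So $\Omega$ is a bounded projection of a polyhedron, hence a convex polytope. It is invariant under signed permutations of the variables.

The polytope $\Omega$ contains the box given by $u_a\in[1-1/n,1]$ and $c_{ab}\in[1,2-2/n]$. Indeed, these bounds are attained at the points with $x_a=u_a$, or with $x_a=x_b=c_{ab}/2$, and all other coordinates zero. Writing $H$ for differential entropy, the random support vector therefore satisfies
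$$H(z)=\ln\mathrm{Vol}(\Omega)\ge-O(n\ln n).\tag{3}$$

Call $\delta_{ab}=2-c_{ab}\in[0,4]$ the *depth* of the edge $ab$, and let $\mu$ be the law of $\delta=(\delta_{ab})$. Put $\eta=n^{-1/80}$. Let $\nu$ be the law under which the depths are independent with density
$$\varphi(t)=\kappa^{-1}\exp(-(t-1)_+/\eta)\quad\text{on }[0,4].$$
The normalizing constant satisfies $1\le\kappa\le1+\eta$. We write $D(\cdot\|\cdot)$ for relative entropy.

**Lemma 2.6** *We have $\mathbb E(1-u_a)=O(\eta)$ and $D(\mu\|\nu)=O(\eta n^2)$.*

The proof adapts the conditioning and quantile arguments that Kozma, Meyerovitch, Peled and Samotij [10] developed for random metric spaces.

*Proof.* Let $\mathcal F_m$ be generated by all $u_a$ and by all $c_{ab}$ that involve one of the last $m$ variables. Let $h_m=H(c_{ab}\mid\mathcal F_m)$ for an edge on the first $d-m$ variables. By symmetry the choice of edge is immaterial. The sequence $h_m$ is nonincreasing and at most $\ln4$. Subadditivity gives
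$$H(z)\le O((m+1)n)+2(d-m)(d-m-1)h_m .$$
By (3), $h_m\ge-O(n^{-1/2})$ for $m\le\sqrt n+1$. Hence some $m\le\sqrt n$ has $h_m-h_{m+1}=O(n^{-1/2})$. Fix this $m$, and put $\mathcal F=\mathcal F_m$.

Let $X=c_{12}$, $Y=c_{13}$ and $Z=c_{\bar32}$, so that $X\le Y+Z$ by (1). Variable 3 occurs in $Y$ and $Z$ but not in $X$. Variable 2 occurs in $Z$ but not in $Y$. By symmetry, $H(X\mid\mathcal F,Y,Z)$ and $H(Y\mid\mathcal F,Z)$ are therefore both at least $h_{m+1}$. The expected relative entropy of the conditional law of $(X,Y,Z)$ with respect to the product of its marginals is thus
$$3h_m-H(X,Y,Z\mid\mathcal F)\le2(h_m-h_{m+1})=O(n^{-1/2}).$$
Given $\mathcal F$, draw $X',Y',Z'$ independently from these marginals. Pinsker's and Jensen's inequalities give $\Pr(X'>Y'+Z')=O(n^{-1/4})$.

Put $\theta=n^{-1/16}$. Let $X^-$ and $X^+$ be the conditional $\theta$- and $(1-\theta)$-quantiles of $X$, and define $Y^-,Z^-$ likewise. If $X^+>Y^-+Z^-$, then $X'>Y'+Z'$ has conditional probability at least $\theta^3$. So $\Pr(X^+>Y^-+Z^-)=O(\theta)$. The quantiles are bounded, and $X^-,Y^-,Z^-$ have equal means by symmetry. Hence $\mathbb EX^+\le2\,\mathbb EX^-+O(\theta)$. For $w=X^+-X^-\in(0,4]$, this says
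$$\mathbb Ew\le\tfrac12\mathbb EX^++O(\theta).$$

Splitting according to whether $X\in[X^-,X^+]$ gives $h_m\le(1-2\theta)\mathbb E\ln w+O(\theta\ln(1/\theta))$. Therefore $\mathbb E\ln w\ge-O(n^{-1/20})=-O(\eta^4)$. Combining the two estimates,
$$\mathbb E(w-1-\ln w)+\tfrac12\mathbb E(2-X^+)\le O(\eta^4).$$
Both integrands are nonnegative, since $X^+\le u_1+u_2\le2$. The bound on the second term gives $\mathbb E(2-u_1-u_2)=O(\eta^4)$, which proves the first claim.

On $(0,4]$ we have $w-1-\ln w\ge(w-1)^2/32$. So $\mathbb E|w-1|=O(\eta^2)$, and then $\mathbb E|X^--1|=O(\eta^2)$. It follows that
$$\mathbb E(\delta_{12}-1)_+=\mathbb E(1-X)_+\le\mathbb E|X^--1|+3\theta=O(\eta^2).$$
Finally, $H(\delta)\ge H(z)-n\ln2\ge-O(n\ln n)$. Hence
$$D(\mu\|\nu)=-H(\delta)+|\mathcal E|\big(\ln\kappa+\eta^{-1}\mathbb E(\delta_{12}-1)_+\big)=O(\eta n^2).\qquad∎$$

Every event $A$ satisfies $\mu(A)\ln(1/\nu(A))\le D(\mu\|\nu)+\ln2$. Therefore
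$$\nu(A)\le\exp(-n^{2-o(1)})\quad\Longrightarrow\quad\mu(A)\le n^{-1/80+o(1)}.\tag{4}$$
The lower bound involves events of $\nu$-probability $\exp(-\Theta(\ln^2n))$, about which (4) says nothing. The next lemma handles them.

**Lemma 2.7** *Fix $A,\varepsilon>0$ and let $n$ be large. Let $W$ be a set of literals on distinct variables with $2\le|W|\le A\ln n$. Under $\mu$, the depths of the edges inside $W$ have a joint density bounded by $\exp(\varepsilon\ln^2n)$.*

*Proof.* Let $r=\binom{|W|}2$, and let $p$ be this density on $\mathbb R^r$. It is a marginal of the uniform law on a convex body, so we may take it to be log-concave [14].

Take a maximal family of pairwise edge-disjoint images of $W$ under signed permutations. A uniformly random image contains a given edge with probability $r/|\mathcal E|$, and it always shares an edge with the family. So the family has at least $|\mathcal E|/r^2$ members. Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates. By symmetry and Lemma 2.6, $D(p\|\varphi^{\otimes r})=O(\eta r^2)=o(1)$.

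The law $\varphi^{\otimes r}$ is within total variation distance $r\eta$ of the uniform law on $[0,1]^r$. Pinsker's inequality now gives $\|p-\mathbf 1_{[0,1]^r}\|_1=o(1)$, uniformly in $W$. Consequently $U=\{p\ge1/2\}$ has volume at least $1/2$, while $\{p\ge2\}$ has volume $o(1)$.

Suppose that $p(y)>\exp(\varepsilon\ln^2n)$ for some $y$, and put $\lambda=2/(\varepsilon\ln^2n)$. By log-concavity, $p\ge e^2/2>2$ on the set $\lambda y+(1-\lambda)U$. This set has volume at least $\frac12(1-\lambda)^r\ge\frac12e^{-2A^2/\varepsilon}$, a positive constant. This is a contradiction. ∎

### 2.3 The Upper Bound

**Proposition 2.8** *The random support vector satisfies $\mathbb E\,\sigma(z)\le(\tau+o(1))d^2/\ln d$.*

We remove stars greedily, following Bollobás's colouring of random graphs [2]. That method was extended to inhomogeneous random graphs in [6, 12].

*Proof.* Fix $\varepsilon\in(0,1)$, and put
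$$L=\lfloor(1-\varepsilon)(2/\tau)\ln n\rfloor,\qquad\gamma=\ln^{-3}n,\qquad m=\lceil\gamma d\rceil.$$

*Step 1: transversals.* Let $B_0,\dots,B_{L-1}$ be disjoint sets of $m$ literals, all on distinct variables. Call a choice of one $b_i\in B_i$ for each $i$ *good* if $\delta_{b_ib_j}\le(i+j)/L$ for all $i<j$. We claim that, with probability at least $1-n^{-1/80+o(1)}$, every such family of sets has a good choice.

First work under $\nu$. The conditions on distinct edges are independent, and have probabilities $p_{ij}\ge e^{-f((i+j)/L)}/(1+\eta)$. Let $M$ be the expected number of good choices. Let $\Delta$ be the expected number of ordered pairs of good choices that share an edge, equal pairs included. Janson's inequality [7] bounds the probability that no choice is good by $\exp(-M^2/2\Delta)$. Group the pairs by the set $I$ of indices on which they agree. Since $f$ is nonincreasing,
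$$\frac{\Delta}{M^2}\le\sum_{|I|\ge2}m^{-|I|}\prod_{\substack{i<j\\ i,j\in I}}p_{ij}^{-1}\le(1+\eta)^{L^2}\sum_{t=2}^L\Big(\frac Lm\Big)^te^{G(t)},\qquad G(t)=\sum_{0\le i<j<t}f\Big(\frac{i+j}L\Big).$$

The terms of $G(t)$ with $i=0$ sum to at most $t\ln L$. Each other term is at most the average of $f(s+s')$ over $[\frac{i-1}L,\frac iL]\times[\frac{j-1}L,\frac jL]$. By Lemma 2.4,
$$G(t)\le t\ln L+\tfrac12L^2\Phi(t/L)\le t\ln L+(1-\varepsilon)t\ln n .$$
For $t\ge4/\varepsilon$ and large $n$, the $t$-th summand is therefore at most $n^{-\varepsilon t/2}\le n^{-2}$. For $2\le t<4/\varepsilon$ we use $G(t)\le t^2\ln L$ instead, and the summand is at most $n^{-2+o(1)}$. Thus $M^2/\Delta\ge n^{2-o(1)}$. There are at most $(L+1)^n$ families, so a union bound and (4) prove the claim.

*Step 2: regular centres.* For variables $i<j$, orient the four edges between them as $i\to j\to-i\to-j\to i$. Each literal $a$ then has $d-1$ out-neighbours, on distinct variables. For $0\le i<L$, put an out-neighbour $b$ in *class $i$* of $a$ if $\delta_{ab}\in[i/L+\gamma,(i+1)/L)$. Call $a$ *regular* if $1-u_a\le\gamma$ and each of its classes has at least $(1/L-2\gamma)d$ members.

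Under $\nu$, Hoeffding's inequality shows that the condition on classes fails with probability at most $Le^{-\gamma^2d/2}$. These failures are independent for distinct $a$. So more than $\gamma n$ of them occur with probability at most $2^n(Le^{-\gamma^2d/2})^{\gamma n}=\exp(-n^{2-o(1)})$, and (4) applies. By Lemma 2.6 and Markov's inequality, the probability that more than $\gamma n$ literals have $1-u_a>\gamma$ is $O(\eta/\gamma^2)$. So, outside an event of probability at most $n^{-1/80+o(1)}$, the claim of Step 1 holds and all but $2\gamma n$ literals are regular.

*Step 3: the stars.* In terms of depths, (2) reads
$$\delta_{bb'}\le\delta_{ab}+\delta_{ab'}-2(1-u_a).$$
If $a$ is regular, a good choice of one literal from each of its classes therefore forms a star with centre $a$. By Step 1 we can remove such a choice as long as every class has at least $m$ members left. We do so $\lfloor(1/L-3\gamma)d\rfloor$ times. This leaves at most $3L\gamma d+L=O(n/\ln^2n)$ out-edges of $a$.

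Serve each leftover edge, and each out-edge of an irregular literal, by its own star centred at its tail. Every literal is now a centre, so
$$\sigma(z)\le\frac{nd}L+O\Big(\frac{n^2}{\ln^2n}\Big)=\Big(\frac\tau{1-\varepsilon}+o(1)\Big)\frac{d^2}{\ln d}.$$
The exceptional event adds at most $Kn^{-1/80+o(1)}$ to the expectation. Since $\varepsilon$ is arbitrary, the proposition follows. ∎

### 2.4 The Lower Bound

Theorem 2.2 requires a bound that tolerates some untouched forms. For a real octagon $P$, let $\mathrm{moc}_\rho(P)$ be the least size of a subset of $P$ that touches all but at most $\rho d^2$ forms.

**Proposition 2.9** *For every $\varepsilon\in(0,\tau)$ there is $\rho>0$ such that the random octagon satisfies $\mathrm{moc}_\rho(P)\ge(\tau-\varepsilon)d^2/\ln d$ with probability $1-o(1)$.*

*Proof.* For an integer $Q$, let $\Lambda=\{\tau/Q,2\tau/Q,\dots,\tau\}$. For a probability vector $\pi$ on $\Lambda$, define
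$$J(\pi)=-\sum_{s,t\in\Lambda}\pi_s\pi_t\ln(s+t).$$
Then $J_0\le J(\pi)\le J_1$, where $J_0=-\ln(2\tau)>0$ and $J_1=\ln(Q/2\tau)$. The function $J$ is convex on probability vectors. Indeed, if $\sum_s\xi_s=0$, then Frullani's integral gives
$$-\sum_{s,t}\xi_s\xi_t\ln(s+t)=\int_0^\infty\Big(\sum_s\xi_se^{-sy}\Big)^2\frac{dy}y\ge0 .$$
Let $\pi^0$ be the uniform vector. By dominated convergence and Lemma 2.4, $J(\pi^0)\to\Phi(\tau)/\tau^2=1$ as $Q\to\infty$. Fix $Q$ with $2\tau J(\pi^0)>2\tau-\varepsilon/2$.

*Step 1: configurations.* A *configuration* is a nonempty set $W$ of literals on distinct variables, with labels $t_a\in\Lambda$, such that $\delta_{ab}\le t_a+t_b$ for all distinct $a,b\in W$. Let $\pi_W$ be the empirical distribution of its labels. We claim that, with probability $1-o(1)$, every configuration satisfies
$$|W|\,J(\pi_W)\le(2+\varepsilon)\ln n.\tag{5}$$
This is a first-moment bound like the one for cliques in inhomogeneous random graphs [3], with Lemma 2.7 in place of independence.

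A configuration that violates (5) has size at least $2\ln n/J_1$. Every configuration of size $j_0=\lceil4\ln n/J_0\rceil$ violates (5), and every larger configuration contains one of that size. So it suffices to exclude violations of sizes $j$ with $2\ln n/J_1\le j\le j_0$.

Fix a labelled set of such a size $j$ for which (5) fails. By Lemma 2.7, it is a configuration with probability at most
$$e^{o(\ln^2n)}\prod_{\{a,b\}\subseteq W}(t_a+t_b)\le\exp\Big(o(\ln^2n)-\tfrac12j^2J(\pi_W)+\tfrac12jJ_1\Big)\le e^{o(\ln^2n)}\,n^{-(1+\varepsilon/2)j}.$$
There are at most $(nQ)^j$ labelled sets of size $j$, and $j=\Theta(\ln n)$. A union bound proves the claim.

*Step 2: a single point.* Call an edge *shallow* if its depth is at most $\tau$. Its *level* is its depth rounded up to an element of $\Lambda$. Let $x\in P$ touch every edge in a nonempty set $R$ of shallow edges. Put $s_a=1-x_a\ge0$. Then $s_a+s_b\ge\delta_{ab}$ for all edges, with equality on $R$.

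The forms of the edges in $R$ are linearly independent, almost surely for all $x$ and $R$ at once. Otherwise the $c_{ab}$ would satisfy one of a fixed finite list of nontrivial linear equations. Hence any $j$ edges of $R$ have at least $j$ endpoints. By Hall's theorem, we can choose a different endpoint for each edge of $R$. Label each chosen literal $a$ by the level $t_a$ of its edge.

Then $s_a\le t_a<1$. Since $s_a+s_{\bar a}=2$, the chosen literals lie on distinct variables. Any two of them satisfy $\delta_{ab}\le s_a+s_b\le t_a+t_b$. So they form a configuration, and (5) gives
$$|R|\,J(\pi_R)\le(2+\varepsilon)\ln n,$$
where $\pi_R$ is the distribution of levels in $R$.

*Step 3: all points.* By Hoeffding's inequality and (4), with probability $1-o(1)$ each level contains $(2\tau/Q+o(1))d^2$ edges. Suppose that $M$ points touch all but $\rho d^2$ forms, and let $R$ now be the set of all shallow edges that they touch. Then $|R|\ge(2\tau-\rho-o(1))d^2$, and $\pi_R$ is within $O(\rho)+o(1)$ of $\pi^0$. For a small enough fixed $\rho$ and large $d$, continuity of $J$ gives $|R|J(\pi_R)\ge(2\tau-\varepsilon)d^2$.

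Partition $R$ into at most $M$ nonempty sets $R_i$, each touched by a single point. By convexity and Step 2,
$$(2\tau-\varepsilon)d^2\le|R|\,J(\pi_R)\le\sum_i|R_i|\,J(\pi_{R_i})\le M(2+\varepsilon)\ln n .$$
Since $(2\tau-\varepsilon)/(2+\varepsilon)>\tau-\varepsilon$ and $\ln n\sim\ln d$, the proposition follows. ∎

*Proof of Theorem 2.1.* We have $\mathrm{moc}_\rho\le\mathrm{moc}\le\sigma$. Let $V=\mathrm{moc}(P)\ln d/d^2\ge0$. Proposition 2.9 gives $\mathbb E(\tau-V)_+\to0$, and Proposition 2.8 gives $\limsup\mathbb EV\le\tau$. Hence $\mathbb E|V-\tau|\to0$. ∎

### 2.5 From Covers to Teaching Sets

On a grid, the formula of [8] needs a nondegeneracy assumption. For example, $\{0,1\}^2\cup\{(2,0)\}$ is a lattice octagon. By symmetry, the unit square needs eight negative examples although it has four sides. We therefore prove the version that we use.

*Proof of Theorem 2.2.* Fix $d$ for now. Let $\mathbf e_k$ be the $k$-th unit vector of $\mathbb R^K$. For $y\in\mathbb Z^K$, let $P_y=\{x\in\mathbb Z^d:S_k(x)\le y_k\text{ for all }k\}$.

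*Step 1: the limit $N\to\infty$.* The support vector of every member of $C_{d,N}$ lies in $N\Omega\cap\mathbb Z^K$. Conversely, suppose that $y\in\mathbb Z^K$ and $y+[-1,1]^K\subseteq N\Omega$. For each $k$ there is then a real point $x$ with $S_k(x)=y_k$ and $S_l(x)\le y_l-1$ for $l\ne k$. Round each coordinate of $x$ to a nearest integer, breaking ties so that $S_k$ is preserved. Every form changes by at most 1, so the result lies in $P_y$. Hence $P_y\in C_{d,N}$, and its support vector is $y$.

Call $y\in\mathbb Z^K$ *interior* if $y+[-2,2]^K\subseteq N\Omega$. As $N\to\infty$, the number of interior vectors and the number of all integer vectors in $N\Omega$ are both $(1+o(1))N^K\mathrm{Vol}(\Omega)$. So almost every concept has an interior support vector $y$, and $y/N$ converges in law to the uniform distribution on $\Omega$.

Write $\mathrm{moc}_\rho(y)$ for the value at the real octagon with support vector $y$. By Lemma 2.5,
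$$\mathrm{moc}_\rho(y)\le\mathrm{moc}(P_y)\le\sigma(y).$$
The condition that $(a,B)$ is a star defines a polyhedral cone of vectors $y$. So does the condition that some real point touches a given set of forms. Thus $\sigma$ and $\mathrm{moc}_\rho$ are bounded, invariant under scaling, and locally constant off finitely many hyperplanes. Their laws over $C_{d,N}$ therefore converge to their laws for the random octagon. By Propositions 2.8 and 2.9, the average of $\mathrm{moc}$ over $C_{d,N}$ is $(\tau+o(1))d^2/\ln d$, when first $N\to\infty$ and then $d\to\infty$.

*Step 2: $ATD$.* Let $y$ be interior. The sets $P_{y\pm\mathbf e_k}$ are concepts different from $P_y$. Put
$$O_k(y)=P_{y+\mathbf e_k}\setminus P_y,\qquad I_k(y)=P_y\setminus P_{y-\mathbf e_k}.$$
The points of $O_k(y)$ violate only the $k$-th constraint, so these $K$ nonempty sets are disjoint. The set $I_k(y)$ consists of the points of $P_y$ that touch $S_k$. A teaching set must meet each $O_k(y)$ and each $I_k(y)$. So it contains a cover and $K$ negative examples.

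Conversely, take a cover together with one point of each $O_k(y)$. A concept that contains the cover has support vector $y'\ge y$. If $y'_k>y_k$, the concept contains all of $O_k(y)$ and is inconsistent with the sample. Hence the smallest teaching set of $P_y$ has size exactly $\mathrm{moc}(P_y)+2d^2$.

The concepts whose support vector is not interior form a vanishing fraction. To discard them, we bound their teaching sets independently of $N$. Let $P_y$ be any concept, with support vector $y$. For a grid point $x\notin P_y$, let $v(x)=((S_k(x)-y_k)_+)_k\ne0$. A concept with support vector $y'\ge y$ contains $x$ exactly when $y'\ge y+v(x)$.

We claim that a concept $P'\supsetneq P_y$ contains a point $x\notin P_y$ with $v(x)\in\{0,1,2\}^K$. Given distinct $p,q\in P'$, move $p$ one unit towards $q$ in every coordinate $i$ where $|q_i-p_i|$ is largest. If a form $S$ increases in this step, it increases by at most $S(q)-S(p)$, so the new point lies in $P'$. Repeating this step gives a path in $P'$ from a point of $P_y$ to a point outside $P_y$. Each step changes each form by at most 2, so the first point of the path outside $P_y$ proves the claim.

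So a cover, together with one negative example for each value of $v$ that occurs in $\{0,1,2\}^K$, is a teaching set. Its size is at most $K+3^K$. The estimate for $ATD$ now follows from Step 1.

*Step 3: $ANCTD$.* Teach each $P$ by a smallest cover, labelled positive. If this sample is consistent with $P'$, then $P\subseteq P'$. So this teacher is non-clashing, and the hull learner recovers $P$. Step 1 gives the upper bound.

For the lower bound we count pairs of neighbouring concepts, as in the degree bound of [9]. Let $T$ be a non-clashing teacher. We may assume that its cost is at most $d^2/\ln d$, since $\tau<1$. For interior $y$, define

- $\alpha(y)$, the number of $k$ such that $T(P_y)$ meets $O_k(y)$;
- $\beta(y)$, the number of $k$ such that $T(P_y)$ misses $I_k(y)$.

The sets $O_k(y)$ are disjoint, so $\alpha(y)\le|T(P_y)|$.

Suppose that $k$ is counted in $\beta(y)$ and that $y-\mathbf e_k$ is interior. Then $T(P_y)$ is consistent with $P_{y-\mathbf e_k}$. So $T(P_{y-\mathbf e_k})$ is inconsistent with $P_y$, which means that $k$ is counted in $\alpha(y-\mathbf e_k)$. Summing over $y$ and $k$ gives $\sum\beta\le\sum\alpha+o(N^K)$ as $N\to\infty$.

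Take $\rho$ from Proposition 2.9, applied with $\varepsilon/2$ (we may assume $\varepsilon<\tau$). By Markov's inequality, for large $N$ the fraction of interior $y$ with $\beta(y)>\rho d^2$ is at most $2/(\rho\ln d)$. For every other interior $y$, the positive examples touch all but $\rho d^2$ forms, so $|T(P_y)|\ge\mathrm{moc}_\rho(y)$. By Step 1 and Proposition 2.9, we get $|T(P)|\ge(\tau-\varepsilon/2)d^2/\ln d$ for all but a fraction of the concepts that tends to zero when first $N\to\infty$ and then $d\to\infty$. This fraction is bounded independently of $T$, and the lower bound follows. ∎

## 3 Future Work

Theorem 2.2 lets the grid grow before the dimension, and we have not made $N_0(d,\varepsilon)$ explicit. On a small grid, a point can touch linearly dependent forms, so the matching argument in Proposition 2.9 no longer applies. It would be interesting to find how fast $N$ must grow for the constant $\sqrt e/4$ to appear. Theorem 2.3 leaves the worst case for odd $d$ at either $d^2-1$ or $d^2$. One can also ask for the typical size of a covering set for unit constraints in three or more variables, where the projection property behind Lemma 2.5 is lost.

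## References

[1] Martin Anthony, Graham Brightwell & John Shawe-Taylor (1995): *On specifying Boolean functions by labelled examples*. Discrete Applied Mathematics 61, pp. 1–25.

[2] Béla Bollobás (1988): *The chromatic number of random graphs*. Combinatorica 8, pp. 49–55.

[3] Martin Doležal, Jan Hladký & András Máthé (2015): *Cliques in dense inhomogeneous random graphs*. arXiv:1510.02335.

[4] Paul Erdős, A. W. Goodman & Louis Pósa (1966): *The representation of a graph by set intersections*. Canadian Journal of Mathematics 18, pp. 106–112.

[5] Sally A. Goldman & Michael J. Kearns (1995): *On the complexity of teaching*. Journal of Computer and System Sciences 50, pp. 20–31.

[6] Mikhail Isaev & Mihyun Kang (2021): *On the chromatic number of graphons*. arXiv:2109.07773.

[7] Svante Janson (1990): *Poisson approximation for large deviations*. Random Structures & Algorithms 1, pp. 221–229.

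[8] Susmit Jha, Sanjit A. Seshia & Xiaojin Zhu (2016): *On the teaching dimension of octagons for formal synthesis*. Extended abstract, SYNT 2016.

[9] David Kirkpatrick, Hans U. Simon & Sandra Zilles (2019): *Optimal collusion-free teaching*. arXiv:1903.04012.

[10] Gady Kozma, Tom Meyerovitch, Ron Peled & Wojciech Samotij (2021): *What does a typical metric space look like?* arXiv:2104.01689.

[11] Akash Kumar, Adish Singla, Yisong Yue & Yuxin Chen (2020): *Average-case complexity of teaching convex polytopes via halfspace queries*. arXiv:2006.14677.

[12] Anders Martinsson, Konstantinos Panagiotou, Pascal Su & Miloš Trujić (2020): *The chromatic number of dense random block graphs*. arXiv:2007.07700.

[13] Antoine Miné (2006): *The octagon abstract domain*. Higher-Order and Symbolic Computation 19(1), pp. 31–100.

[14] András Prékopa (1973): *On logarithmic concave measures and functions*. Acta Scientiarum Mathematicarum 34, pp. 335–343.

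[15] Annette Werner & Josephine Yu (2014): *Symmetric alcoved polytopes*. Electronic Journal of Combinatorics 21(1). arXiv:1201.4378.
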